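# Atoms, Rounds and Bits: The Communication Cost of Collaborative Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Suppose that $N$ sites hold $S$ samples each and want a common dictionary that represents their data almost as well as the best $K$-atom dictionary for the pooled data. This paper determines the exponent of $S$ in the communication that this requires. For fixed $N$, dictionaries of size $S^{o(1)}$ and sparsity above $\log S$, a protocol that uses $R$ rounds and returns $\rho K<NK$ atoms must send $S^{1/\min\{\lfloor\rho\rfloor,R\}-o(1)}$ bits from some site. A deterministic protocol attains this exponent. Thus a protocol with fewer than $2K$ atoms must send about as many bits as the raw data contain. So must a one-round protocol that improves on concatenating the local dictionaries. We also show that polylogarithmic communication is possible exactly when the number of atoms grows by a factor of order $\min\{N,\log S/\log\log S\}$. The lower bounds hold for noiseless data, arbitrary messages, unlimited local computation and every network topology.

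**Index Terms**—Communication complexity, dictionary learning, distributed data, hitting sets, sparse coding.

## I. Introduction

Low-dimensional models are useful in distributed processing partly because they can be fitted from short summaries. A Gram matrix contains everything that a site needs to contribute to a principal subspace. A small weighted point set plays the same role for $k$-means clustering. In both cases, communication is essentially independent of the number of samples [2], [3].

Raja and Bajwa [1] sought a similar economy for the union-of-subspaces model. Their sites are to agree on one dictionary in which every sample has a sparse representation, without pooling the samples. They proposed cloud K-SVD and proved that it can track centralized K-SVD [4]. Since K-SVD is a local heuristic, this leaves the underlying question open: *how much must the sites communicate to obtain a dictionary that is as good as the best centralized one?*

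There are two obvious strategies. The sites can pool their data and use $K$ atoms, or they can concatenate their local dictionaries and use $NK$ atoms. In this paper, we determine what is possible between these extremes.

### A. Our Contributions

Our first contribution is a tight trade-off among atoms, rounds and bits (Theorem 1). With $\rho K$ atoms and $R$ rounds, the optimal number of bits per site is

$$S^{1/\min\{\lfloor\rho\rfloor,R\}+o(1)}\quad\text{if }\rho<N,\qquad\qquad S^{o(1)}\quad\text{if }\rho\ge N.$$

The exponent changes only at integer values of $\rho$. For three sites, $1.99K$ atoms cost $S^{1-o(1)}$ bits, $2K$ atoms cost about $\sqrt S$ bits, and $2.99K$ atoms still cost about $\sqrt S$ bits.

Our second contribution concerns the regime that motivates collaborative learning, in which communication is polylogarithmic in $S$. We show that it requires, and is achieved by, a factor of $\Theta(\min\{N,\log S/\log\log S\})$ more atoms (Theorem 2).

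Our third contribution is the tool behind both lower bounds (Theorem 4). It maps sets to groups of samples so that the number of atoms needed for the samples is proportional to the hitting number of the sets. The learner's atoms may be arbitrary real vectors, with no assumption on their conditioning.

### B. Relationship to Previous Work

Existing analyses of decentralized dictionary learning establish closeness to a centralized iteration [1] or convergence to stationary points [5]. Finding the optimum is NP-hard [6], but this says nothing about communication. Dexter et al. [7] give an approximation scheme for fixed $K$. They also give turnstile streaming algorithms whose space is linear in the number of samples, and streaming lower bounds for $k$-means. Har-Peled [8] rules out small coresets for certain projective clustering problems, which does not exclude interaction or a larger model. We know of no earlier communication lower bound for dictionary learning that allows both.

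Our upper bound adapts the method of Feldman and Langberg [9]. They repeatedly fit a sample and discard well-fitted points, obtaining a $(1+\varepsilon)$-approximation with a logarithmic factor more centers. We combine this with relative approximations [10] to use exactly $m$ dictionaries in $m$ rounds. The main novelty of this paper lies in the lower bounds. They show that, for distributed dictionary learning, the logarithmic factor is unavoidable up to a factor of $\log\log S$.

Related trade-offs are known for set cover and maximum coverage [11]–[13]. In particular, Assadi [12] obtains an exponent equal to the reciprocal of the approximation ratio. These works divide the covering sets among the players, whereas we divide the items to be covered. Kane et al. [14] study the cost of proper distributed classification. Our proofs also use sign-pattern counting [15], random list-recoverable codes [16] and round elimination [17].

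### C. Notation and Paper Organization

We write $[k]=\{1,\dots,k\}$ and $(a)_+=\max\{a,0\}$. Logarithms have base two. The submatrix of $D$ with columns indexed by $I$ is $D_I$. For a family $\mathcal E$ of nonempty sets, $\tau(\mathcal E)$ is the least size of a set that intersects every member of $\mathcal E$.

Sec. II formulates the problem and Sec. III describes the protocol. Sec. IV states the results and Sec. V concludes. Proofs are in the appendices.

## II. Problem Formulation

Each of $N$ sites holds $S$ samples in $\mathbb Z^n$, with entries of magnitude at most $2^b$. Given a sparsity level $T_0$, define

$$\operatorname{err}(y,D)=\min_{\|x\|_0\le T_0}\|y-Dx\|_2^2,\qquad F(D)=\sum_y\operatorname{err}(y,D),\qquad \mathrm{OPT}=\inf_{D\in\mathbb R^{n\times K}}F(D).$$

The sum runs over all $NS$ samples, so $F$ is the objective of [1]. Rescaling the atoms does not change it. We call the data *noiseless* if $F(D)=0$ for some $K$-atom dictionary $D$.

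In each round of a protocol, the sites simultaneously post messages that everyone can read. A message is a word of a prefix-free code. It may depend arbitrarily on the sender's data, the earlier posts and shared randomness. The output $\widehat D$ is a function of the posts and the shared randomness, so all sites hold the same dictionary.

Fix $\alpha>1$, and let $\rho\ge1$. A protocol is a *$\rho$-learner* if, on every input and with probability at least $2/3$, its output has at most $\rho K$ atoms and satisfies

$$F(\widehat D)\le\alpha\,\mathrm{OPT}+\delta,\qquad \delta=\frac1{64T_0}.\tag{1}$$

The term $\delta$ is needed because the infimum may not be attained. Let $B(\rho,R)$ be the least $B$ for which some $\rho$-learner uses at most $R$ rounds and no site ever sends more than $B$ bits in total. We allow $R=\infty$.

Any message between neighbors in a network could be posted instead, so our lower bounds apply to every topology. Conversely, a connected network can emulate a round by flooding, at a cost of a factor $O(N)$ in bits.

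## III. Layered Dictionary Learning

The protocol learns $m$ dictionaries of $K$ atoms, one per round. Each dictionary is responsible for all but roughly an $S^{-1/m}$ fraction of the samples that are still active.

Given $m\ge1$ and $\varepsilon\in(0,1]$, put

$$q=\lceil S^{1/m}\rceil,\qquad \beta=\frac{\varepsilon}{6m},\qquad s_j=q^{m-j}\ \ (0\le j<m),\qquad s_m=0.$$

Let $c_{i,j}(D,h)$ count the samples $y$ that are active at site $i$ at the start of round $j$ and have $\operatorname{err}(y,D)>h$.

**Algorithm 1.** Each site pads its data with zeros to $s_0$ samples and marks them all active. Then, for $j=1,\dots,m$:

1. Site $i$ posts a list of its active samples, with repetitions allowed. Let $\widehat c_{i,j}(D,h)$ be $s_{j-1}$ times the fraction of this list with error above $h$. For $j<m$, the site picks a shortest list such that
$$|\widehat c_{i,j}(D,h)-c_{i,j}(D,h)|\le\beta\max\{c_{i,j}(D,h),s_j\}\tag{2}$$
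for all $D\in\mathbb R^{n\times K}$ and $h\ge0$. For $j=m$, it posts all $q$ active samples, so (2) again holds.
2. By a fixed rule, the sites choose $D_j\in\mathbb R^{n\times K}$ within $\delta/(2m)$ of the infimum of
$$\Phi_j(D)=\sum_{i=1}^N\int_0^\infty\big(\widehat c_{i,j}(D,h)-(1-\beta)s_j\big)_+\,dh.$$
3. Each site keeps the $s_j$ active samples with the largest errors under $D_j$ and retires the others.

The output is $\widehat D=[D_1\ \cdots\ D_m]$.

*Remark 1.* Algorithm 1 is designed to minimize communication. It is not computationally efficient, and it does reveal the listed samples.

## IV. Analysis of the Communication Cost

### A. Preliminaries

We let $S\to\infty$ and allow $n,K,T_0,b$ to grow subject to two conditions.

**[P1]** $nKb=S^{o(1)}$.

**[P2]** $n>T_0$, and the ratios $T_0/\log S$, $K/T_0$ and $b/(T_0\log K)$ tend to infinity.

Condition P1 says that the data are much larger than the model. Condition P2 leaves room for the hard instances. Both hold, for example, when $T_0=\lceil\log^5S\rceil$, $n=b=T_0^2$ and $K=2n$.

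We also need an auxiliary *hitting game* with parameters $(t,G,Z,M,\lambda)$, where $M\le G$. Each of $t$ players holds at most $Z$ nonempty subsets of a common ground set of size $G$. The players are promised that all their sets together have a hitting set of size at most $M$. Communicating as in Sec. II, they must output a hitting set of size at most $\lambda M$ with probability at least $2/3$.

### B. Main Results

**Theorem 1 (Communication Exponent).** *Fix $N\ge2$, $\rho\ge1$, $\alpha>1$ and $R\in\{1,2,\dots,\infty\}$. Under P1 and P2,*

$$B(\rho,R)=\begin{cases}S^{1/\min\{\lfloor\rho\rfloor,R\}+o(1)},&\rho<N,\\ S^{o(1)},&\rho\ge N.\end{cases}$$

*The upper bounds are attained by deterministic protocols. The lower bound holds even if (1) is required only for noiseless data.*

For $\rho<2$, the cost has the same exponent as sending all the data, however many rounds are used. Hence no choice of consensus scheme, initialization or stopping rule can give a method such as cloud K-SVD both guarantee (1) and a polynomial saving in communication. This is consistent with [1], whose benchmark is the output of K-SVD.

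The case $R=1$ covers linear sketches, mergeable coresets and the averaging of local dictionaries. For fixed $N$, none of these can use $(N-0.01)K$ atoms with $S^{0.99}$ bits per site.

The next theorem lets $\rho$ and $N$ grow.

**Theorem 2 (Price of Polylogarithmic Communication).** *Assume P2, $T_0\ge\log^5S$ and $nKb\le\log^{O(1)}S$. Fix $\alpha>1$ and any sufficiently large constant $A$. Uniformly in $N\ge2$, the least $\rho\ge1$ with $B(\rho,\infty)\le\log^AS$ is*

$$\Theta\Big(\min\Big\{N,\frac{\log S}{\log\log S}\Big\}\Big).$$

*The lower bound again holds for noiseless data.*

*Remark 2.* Suppose the learner may use $T_0+\Delta$ nonzero coefficients for a fixed $\Delta$, while $\mathrm{OPT}$ is unchanged. Both lower bounds then hold with $\rho$ replaced by $(\Delta+1)\rho$, as shown at the end of Appendix B.

*Remark 3.* Some growth condition on $T_0$ is necessary for noiseless lower bounds, because $K^{O(T_0^2)}$ samples per site always suffice in that case (Lemma 3).

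### C. Roadmap to Theorems 1 and 2

The proofs rest on three results. The first supplies the upper bounds.

**Theorem 3 (Achievability).** *Let $K\ge2$.*

*(a) Algorithm 1 returns $mK$ atoms with $F(\widehat D)\le(1+\varepsilon)\mathrm{OPT}+\delta$. Each site posts*
$$O\big(m^3\varepsilon^{-2}nK(T_0\log K+\log S)\,S^{1/m}\big)$$
*samples.*

*(b) A deterministic one-round protocol returns $NK$ atoms with $F(\widehat D)\le\mathrm{OPT}+\delta$. Each site posts $O(nK(nb+T_0\log K+\log(NS)))$ bits.*

The second result turns sets into samples. The difficulty is that a learner with spare atoms can combine them in unintended ways. We handle all such dictionaries at once by a compression argument. If too few atoms fitted the samples, the random numbers used to build the samples would have an impossibly short description.

**Theorem 4 (Embedding of Hitting Sets).** *For every $\zeta\in(0,1]$ there is a constant $C$ with the following property. Suppose*

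$$n>T_0\ge C,\qquad K\ge CT_0,\qquad K\le K'\le K^2,\qquad b\ge CT_0\log K,\qquad 1\le M\le T_0.$$

*Each nonempty subset $e$ of a $T_0$-element ground set can then be assigned a collection $Y(e)$ of at most $K^5$ samples so that, for every family $\mathcal E$:*

*(a) if $\tau(\mathcal E)\le M$, some $K$-atom dictionary has zero error on $\bigcup_{e\in\mathcal E}Y(e)$;*

*(b) if some dictionary with at most $K'$ atoms has error at most $\delta$ on each of these samples, then $\tau(\mathcal E)\le(1+\zeta)MK'/K$.*

The third result bounds the cost of the hitting game. The ground set must be very small, since its size becomes the sparsity level.

**Theorem 5 (Cost of the Hitting Game).**

*(a) Fix an integer $r\ge1$, $\lambda\in[1,r+1)$, $R\in\{1,2,\dots,\infty\}$ and $\eta\in(0,1/2)$. For all large $Z$ there are $M\le G=O(\log Z)$ such that, in every $R$-round protocol for $t=r+1$ players, some player sends $\Omega(Z^{1/\min\{r,R\}-2\eta})$ bits.*

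*(b) Let $r\ge2$ and $d\ge1$ be integers, and put $L=(2r)^4$. For*
$$t=4(r+2),\qquad M=2d,\qquad G=ML,\qquad Z=L^{(r+1)d},\qquad\lambda=r/2,$$
*every protocol with $B$ bits per player has $B+1=\Omega(L^{d/2}/t^2)$. The implied constant is absolute.*

## V. Conclusion

We have determined the worst-case communication exponent of collaborative dictionary learning as a function of the numbers of atoms and rounds. Reducing the exponent to $1/m$ requires both $m$ rounds and $m$ times as many atoms, unless every site is given its own $K$ atoms.

The lower bounds concern the relative-error guarantee (1) on adversarial data, and the hard instances span only slightly more than $T_0$ dimensions. They do not cover an additive error proportional to the energy of the data, random generative models, or a constant-factor increase in sparsity. Whether the last of these relaxations removes the obstruction remains open.

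## Appendix A: Proof of Theorem 3

*Counting dictionaries.* Let $\operatorname{gram}(X)=\det(X^{\mathsf T}X)$, with value one for an empty matrix. Then $\operatorname{err}(y,D)\le h$ if and only if some $I$ with $|I|\le T_0$ satisfies

$$\operatorname{gram}(D_I)>0\quad\text{and}\quad\operatorname{gram}([D_I\ y])\le h\operatorname{gram}(D_I).\tag{3}$$

These are polynomial conditions of degree at most $2T_0+1$ in $(D,h)$. By Proposition 1 (Appendix E), the condition $\operatorname{err}(y,D)>h$ therefore cuts out at most $e^v$ different subsets of a site's data, where $v=O(nK(T_0\log K+\log S))$.

*Length of the lists.* For $j<m$, draw $\ell$ active samples independently and uniformly. Since $s_j/s_{j-1}=1/q$, Chernoff's inequality shows that (2) fails for a given subset with probability at most $2\exp(-\beta^2\ell/(3q))$. A valid list of length $O(qv/\beta^2)$ thus exists. Summing over the rounds gives the count in (a).

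*Error of the output.* If $|\widehat c-c|\le\beta\max\{c,s\}$, then

$$(1-\beta)(c-s)_+\le\big(\widehat c-(1-\beta)s\big)_+\le(c-s)_++2\beta c.\tag{4}$$

For $c\ge s$, this follows from $|\widehat c-c|\le\beta c$. For $c<s$, it follows from $\widehat c-(1-\beta)s\le2\beta c-(1-2\beta)(s-c)$.

Under $D_j$, the samples retired by site $i$ in round $j$ have total error $\int_0^\infty(c_{i,j}(D_j,h)-s_j)_+\,dh$. Every sample is eventually retired. For any $K$-atom dictionary $D^*$, the left side of (4) and the choice of $D_j$ give

$$(1-\beta)F(\widehat D)\le\sum_j\Phi_j(D_j)\le\sum_j\Phi_j(D^*)+\delta/2.$$

Write $c_i^*(h)=c_{i,1}(D^*,h)$. We have $c_{i,j}(D^*,h)\le\min\{c_i^*(h),s_{j-1}\}$, and

$$\sum_{j=1}^m\big(\min\{c_i^*(h),s_{j-1}\}-s_j\big)_+=c_i^*(h).$$

The right side of (4) now yields $\sum_j\Phi_j(D^*)\le(1+2\beta m)F(D^*)$. Since $(1+2\beta m)/(1-\beta)\le1+\varepsilon$, taking the infimum over $D^*$ proves (a).

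*Concatenation.* Classify dictionaries by the signs of the polynomials in (3), taken over all possible samples $y$ and all multiples $h$ of $\delta/(2NS)$ in $[0,n4^b+1]$. Two dictionaries in the same class have errors within $\delta/(2NS)$ of each other on every sample. By Proposition 1, a class can be named with the number of bits stated in (b).

Each site finds a dictionary within $\delta/(2N)$ of its local infimum and posts its class. The output concatenates fixed representatives of these classes. The local infima sum to at most $\mathrm{OPT}$, which proves (b). ∎

## Appendix B: Proof of Theorem 4

Write $T=T_0$ and identify the ground set with $\mathbb Z_T$. We work in $\mathbb R^{T+1}$, with coordinates indexed by $\mathbb Z_T\cup\{*\}$, and pad with zeros to reach dimension $n$. Put

$$w=\lfloor(K-T)/M\rfloor,\qquad p_0=(T+1)K',\qquad p=\lceil(1+\zeta/2)p_0\rceil.$$

*Construction.* Introduce variables $\theta_{a,c,j}$ and $\phi_{z,j}$, where $a\in[w]$, $c,j\in\mathbb Z_T$ and $z\in[p]$. They take values in $[H]$, for an integer $H$ chosen below. The sample with label $(e,a,c,z)$ is

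$$y_*=2TH,\qquad y_j=\begin{cases}\theta_{a,c,j},&j-c\in e,\\ \phi_{z,j},&j-c\notin e.\end{cases}$$

Let $Y(e)$ consist of these samples for all $(a,c,z)$. Their number is $wTp\le K^5$.

*Proof of (a).* Let $V$ be a hitting set of size at most $M$. Take as atoms the $T$ standard basis vectors indexed by $\mathbb Z_T$. For each $a\in[w]$ and $v\in V$, add the atom $d^{a,v}$ with

$$d^{a,v}_*=2TH,\qquad d^{a,v}_j=\theta_{a,j-v,j}.$$

There are at most $T+wM\le K$ atoms. Given the sample $y$ with label $(e,a,c,z)$, choose $v\in e\cap V$. The vector $y-d^{a,v}$ vanishes at the coordinates $*$ and $c+v$. Hence $y$ is a combination of $d^{a,v}$ and at most $T-1$ basis vectors. This holds for all values of the variables.

The proof of (b) has three steps.

*Step 1: A nearby hyperplane determines one variable.* Call $D\in\mathbb R^{(T+1)\times K'}$ *generic* if all its $T\times T$ minors are nonzero. For a set $I$ of $T$ columns, let $\nu_I$ be the cofactor vector of $D_I$. It is normal to the span of $D_I$, and its entries are polynomials of degree $T$ in $D$. Let $j(I)$ be the first coordinate at which $|\nu_{I,j}|$ is largest.

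Set $P=16TH$. The *table* of $D$ records, for every $I$, the index $j(I)$ and all the integers $\lfloor P\nu_{I,k}/\nu_{I,j(I)}\rfloor$. It is determined by the signs of the polynomials $P\nu_{I,k}-u\nu_{I,j}$, over all $I,j,k$ and integers $|u|\le P$. By Proposition 1, there are at most $(\Gamma H)^{p_0}$ tables, where $\Gamma=K^{C_0T}$ and $C_0$ is an absolute constant. We take $C_0$ large enough that there are also at most $\Gamma$ pairs consisting of a label and a set $I$.

Say that $I$ *catches* a sample $y$ if the distance from $y$ to the span of $D_I$ is less than $1/(4\sqrt{T+1})$. With $j=j(I)$, this implies

$$\Big|y_j+\sum_{k\ne j}\frac{\nu_{I,k}}{\nu_{I,j}}\,y_k\Big|<\frac14.\tag{5}$$

Here $j\ne*$, since otherwise the left side would be at least $2TH-TH$. Replacing the ratios by their tabulated approximations changes the sum by at most $3TH/P<1/4$. The integer $y_j$ is therefore determined by the table and the other entries of $y$. We call the variable in position $j$ the *pivot* of $(y,I)$.

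*Step 2: Choosing the variables.* A *chain* for a generic $D$ is a sequence $(y^1,I_1),\dots,(y^p,I_p)$ of labeled samples and column sets with two properties. Each $I_s$ catches $y^s$, and no $y^s$ uses the pivot of an earlier pair. The $p$ pivots of a chain are distinct.

Suppose an assignment of values admits a chain for some generic $D$. We can recover the assignment from the table of $D$, the labels and column sets in the chain, and the values of the non-pivot variables. To do so, apply (5) for $s=p,p-1,\dots,1$. When $y^s$ is reached, each of its variables other than its own pivot is a non-pivot or a later pivot, and so is already known.

The fraction of assignments that admit a chain is consequently at most

$$(\Gamma H)^{p_0}\,\Gamma^p\,H^{-p}\le\big(\Gamma^3H^{-\zeta/2}\big)^{p_0}.$$

This is less than one for $H=\lfloor\Gamma^{6/\zeta}\rfloor+1$. Fix an assignment that admits no chain for any generic $D$. This choice does not depend on $\mathcal E$. For large $C$, all entries of the samples are at most $2TH\le2^b$.

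*Step 3: A large hitting number produces a chain.* Take a dictionary as in (b), project it onto our $T+1$ coordinates, and pad it to $K'$ columns. This does not increase any error. Since $\delta<1/(16(T+1))$, a small perturbation gives a generic $D$ for which every sample of $\bigcup_{e\in\mathcal E}Y(e)$ is caught by some $I$.

Suppose that $\tau(\mathcal E)\,wT\ge p$. We build a chain greedily. As long as there are fewer than $p$ pivots:

- some $z\in[p]$ has no pivot among the variables $\phi_{z,\cdot}$;
- some pair $(a,c)$ has fewer than $\tau(\mathcal E)$ pivots among the variables $\theta_{a,c,\cdot}$.

The set $\{j-c:\theta_{a,c,j}\text{ is a pivot}\}$ is then disjoint from some $e\in\mathcal E$. The sample labeled $(e,a,c,z)$ uses no pivot, so we can append it together with a set that catches it. After $p$ steps we have a chain, contradicting Step 2.

Thus $\tau(\mathcal E)\,wT\le p-1<(1+\zeta/2)(T+1)K'$. Since $wM\ge K-2T$, we obtain

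$$\tau(\mathcal E)\le\Big(1+\frac\zeta2\Big)\Big(1+\frac1T\Big)\frac{MK'}{K-2T}\le(1+\zeta)\frac{MK'}K$$

for large $C$. ∎

*Proof of Remark 2.* Put $T=T_0+\Delta$. Group the coordinates other than $*$ into $G=\lfloor T/(\Delta+1)\rfloor$ blocks of size $\Delta+1$, indexed by a ground set $\mathbb Z_G$. For $c\in\mathbb Z_G$ and $j$ in block $g$, let $y_j=\theta_{a,c,j}$ if $g-c\in e$. Let $y_j=\phi_{z,j}$ in all other cases, including the leftover coordinates.

An atom with $d^{a,v}_j=\theta_{a,g-v,j}$ now matches a whole block, so (a) holds with sparsity $T_0$. Steps 1–3 apply to learners of sparsity $T$ and give $\tau(\mathcal E)\,wG<p$. For $C$ large in terms of $\zeta$ and $\Delta$, this is (b) with an extra factor $\Delta+1$. The ground sets used in Appendix D have size $o(T_0)$, so they still fit. ∎

## Appendix C: Proof of Theorem 5

A *box* consists of a set $J\subseteq[M]$ and, for each $j\in J$, a *side* $Q_j\subseteq[L]$ of size $r$. Its *order* is $|J|$. It *contains* a word $c\in[L]^M$ if $c_j\in Q_j$ for all $j\in J$.

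**Lemma 1.** *Let $0<\eta\le1/2$, $L\ge3$, $2^M\le L^{\eta d}$ and $r\le L^{\eta/2}$. Put $U=\lfloor L^{(1-\eta)d}\rfloor$ and $\Lambda=\lceil2(r+2)/\eta\rceil$. There are words $c(1),\dots,c(U)\in[L]^M$ such that:*

*(i) any two of them agree in fewer than $3d$ coordinates;*

*(ii) every box of order $d$ contains fewer than $\Lambda$ of them.*

*Proof.* Choose the words independently and uniformly. Property (i) fails with probability at most $U^22^ML^{-3d}\le L^{-d}$. Property (ii) fails with probability at most

$$2^ML^{rd}\big(U(r/L)^d\big)^\Lambda\le L^{(r+\eta)d-\eta d\Lambda/2}\le L^{-d}.$$

The two probabilities sum to less than one. ∎

Our ground sets have the form $[M]\times\Sigma$. For a subset $V$, write $V_j=\{\sigma:(j,\sigma)\in V\}$, and call $j$ *light* if $|V_j|\le r$. If $|V|\le\lambda M$, at least $\gamma M$ coordinates are light, where $\gamma=1-\lambda/(r+1)$.

For part (a), put $t=r+1$, $m=\min\{r,R\}$ and $M=\lceil8t^2/\gamma\rceil d$. Fix a constant $L$ for which Lemma 1 applies. Let $d$ be the largest integer with $L^{(m+\eta)d+r\Lambda}\le Z$. Then $M=O(\log Z)$ and

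$$U=\Omega\big(Z^{(1-\eta)/(m+\eta)}\big)=\Omega\big(Z^{1/m-2\eta}\big).$$

Every $V$ of size at most $\lambda M$ has at least $8t^2d$ light coordinates. It remains to prove that some player sends $\Omega(U)$ bits.

### Part (a) when $R\ge r$

We reduce from set disjointness (Proposition 2). Let $\Sigma=[L]$, and suppose player $i$ holds $A_i\subseteq[U]$. The player considers each box of order between $d$ and $d+\Lambda$ that contains no word $c(x)$ with $x\in A_i$, and forms the set

$$\{(j,\sigma):j\in J,\ \sigma\notin Q_j\}.\tag{6}$$

There are at most $2^ML^{r(d+\Lambda)}\le Z$ such sets. If $x$ lies in every $A_i$, then $\{(j,c_j(x)):j\in[M]\}$ hits them all, so the promise holds.

Now suppose that the $A_i$ are pairwise disjoint, and let $|V|\le\lambda M$. Start with a box on $d$ light coordinates whose sides satisfy $Q_j\supseteq V_j$. It contains fewer than $\Lambda$ words.

If the box contains $r+1$ words, property (i) shows that they take pairwise different values outside fewer than $3d\binom t2$ coordinates. They therefore do so at some light coordinate $j$. This coordinate is not yet in $J$, since a side has only $r$ symbols. Adding it with a side $Q_j\supseteq V_j$ removes at least one word.

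After fewer than $\Lambda$ such steps, at most $r$ words remain. One of the $r+1$ players owns none of them. That player holds the set (6) for the final box, and $V$ misses this set. Hence there is no hitting set of size at most $\lambda M$.

The players can thus decide disjointness by running the protocol, checking the size of its output, and posting one bit each to say whether the output hits their sets. If the protocol uses $B$ bits per player, Proposition 2 gives $B+1=\Omega(U/t^2)$.

### Part (b)

Lemma 1 applies with $\eta=1/2$, $U=L^{d/2}$ and $\Lambda=t$. Use the preceding construction with boxes of order exactly $d$. There are at most $2^ML^{rd}\le Z$ of them.

A set $V$ of size at most $rM/2$ has at least $d$ light coordinates. A box on $d$ of these, with sides $Q_j\supseteq V_j$, contains fewer than $t$ words. If the $A_i$ are pairwise disjoint, some player owns none of these words, so $V$ misses one of that player's sets. The reduction again gives $B+1=\Omega(U/t^2)$.

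### Part (a) when $R<r$

Define an input distribution $\mu_R$ as follows. Draw independent uniform *pointers* $\pi_{s,i}\in[U]$ for $s\in[R+1]$ and $i\in[t]$. Player $i$ receives tables

$$f_{i,s}:[U]^{s-1}\to[U]^{[t]\setminus\{i\}},\qquad s\in[R+1],$$

which satisfy $f_{i,s}(\pi_{1,i},\dots,\pi_{s-1,i})=(\pi_{s,k})_{k\ne i}$. All other entries are independent and uniform. Each player's input is then uniform and independent of that player's own pointers.

**Lemma 2.** *Suppose an $R$-round protocol uses at most $B$ bits per player and outputs a list of at most $\ell$ elements. Under $\mu_R$, the list contains $\pi_{R+1,1}$ with probability at most $\ell/U+R\sqrt{tB/U}$.*

*Proof.* We use induction on $R$. For $R=0$, the output is independent of the input. For $R\ge1$, we may assume by averaging that the protocol is deterministic.

Write $\pi_1=(\pi_{1,k})_{k\in[t]}$. The input of player $i$ consists of $\pi_{1,-i}=(\pi_{1,k})_{k\ne i}$ and the $U$ subtables $X_{i,u}=(f_{i,s}(u,\cdot))_{s\ge2}$. Let $X_i^*=X_{i,\pi_{1,i}}$. Given $\pi_1$, the tuple $(X_i^*)_i$ has law $\mu_{R-1}$, with last pointers $(\pi_{R+1,k})_k$. All other subtables are uniform and independent of it and of each other.

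Let $W_i$ be the first message of player $i$. The player's subtables are independent, and the player's input is independent of $\pi_{1,i}$. Therefore

$$I(W_i;X_i^*\mid\pi_1)=\frac1U\sum_{u=1}^UI(W_i;X_{i,u}\mid\pi_{1,-i})\le\frac BU.\tag{7}$$

Given an instance $(X_i^*)_i$ of $\mu_{R-1}$, the players simulate the protocol as follows. They draw $\pi_1$ from shared randomness, and then draw each $W_i$ independently from its law given $\pi_1$. Player $i$ privately draws the rest of an input from its law given $(\pi_1,W_i,X_i^*)$, choosing arbitrarily if this condition has probability zero. The players then run rounds $2,\dots,R$.

The true experiment differs only in that each $W_i$ is drawn given $(\pi_1,X_i^*)$. Its relative entropy with respect to the simulation is the sum of (7) over $i$. By Pinsker's inequality, the success probabilities differ by at most $\sqrt{tB/U}$. The induction hypothesis completes the proof. ∎

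We now turn $\mu_R$ into a hitting game. Let $\Sigma=[L]^{[R+1]\times[t]}$, so that $G=M|\Sigma|=O(\log Z)$. For $u\in[U]^R$, call $\sigma\in\Sigma$ *$(i,u,j)$-consistent* if, for every $s\in[R+1]$,

$$\Big[\sigma_{s',i}=c_j(u_{s'})\ \ \forall s'<s\Big]\ \Longrightarrow\ \Big[\sigma_{s,k}=c_j\big(f_{i,s}(u_1,\dots,u_{s-1})_k\big)\ \ \forall k\ne i\Big].\tag{8}$$

For each $u$ and each $J\subseteq[M]$ of size $3d$, player $i$ forms the set

$$\{(j,\sigma):j\in J,\ \sigma\text{ is }(i,u,j)\text{-consistent}\}.$$

Each player has at most $U^R2^M\le Z$ sets.

*The promise holds.* Put $\sigma^j=(c_j(\pi_{s,k}))_{s,k}$. We claim that $\{(j,\sigma^j):j\in[M]\}$ hits every set. If $u$ is the *true path* $(\pi_{1,i},\dots,\pi_{R,i})$, then every $\sigma^j$ is $(i,u,j)$-consistent.

Otherwise, let $s_0$ be the first level at which $u$ leaves the true path. By property (i), some $j\in J$ has $c_j(u_{s_0})\ne c_j(\pi_{s_0,i})$. For $\sigma^j$, the conclusion of (8) holds when $s\le s_0$, and its premise fails when $s>s_0$. This proves the claim.

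*A small hitting set reveals the last pointer.* Let $V$ be a hitting set of size at most $\lambda M$. For each player, fewer than $3d$ coordinates $j$ lack a symbol in $V_j$ that is consistent with the player's true path. Hence at least $8t^2d-3td\ge d$ light coordinates have such a symbol for every player.

At each of these coordinates, at most $r$ symbols serve $r+1$ players. Some $\sigma\in V_j$ is therefore consistent with the true paths of two players $i\ne i'$. If $\sigma$ agrees with $\sigma^j$ below level $s$, then (8), applied to both players, shows that it also agrees at level $s$. By induction, $\sigma=\sigma^j$.

Now list all $x\in[U]$ for which at least $d$ light coordinates $j$ have a symbol $\sigma\in V_j$ with $\sigma_{R+1,1}=c_j(x)$. This list depends only on $V$, and it contains $\pi_{R+1,1}$. By property (ii), its size is at most $2^M\Lambda\le\Lambda L^{\eta d}=o(U)$. Lemma 2 gives $2/3\le o(1)+R\sqrt{tB/U}$, so $B=\Omega(U)$. ∎

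## Appendix D: Proofs of Theorems 1 and 2

We first convert a $\rho$-learner into a protocol for the hitting game. Apply Theorem 4 with $K'=\lfloor\rho K\rfloor$, and assume

$$t\le N,\qquad G\le T_0,\qquad ZK^5\le S,\qquad(1+\zeta)\rho\le\lambda.\tag{9}$$

Each player acts as a site whose data are the collections $Y(e)$ for that player's sets, padded with zeros. The other $N-t$ sites hold only zeros, so everyone can compute their messages. By Theorem 4(a), the promise makes the data noiseless. With probability at least $2/3$, the learner thus returns at most $K'$ atoms with $F(\widehat D)\le\delta$.

Let $\widehat{\mathcal E}$ be the family of all nonempty sets $e$ such that $\widehat D$ has error at most $\delta$ on each sample of $Y(e)$. This family depends only on $\widehat D$, and it includes every player's sets. By Theorem 4(b), $\tau(\widehat{\mathcal E})\le\lambda M$. A smallest hitting set of $\widehat{\mathcal E}$ therefore solves the game, with no further communication.

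*Proof of Theorem 1.* The upper bounds follow from Theorem 3 and P1, with $m=\min\{\lfloor\rho\rfloor,R\}$ and $\varepsilon=\min\{\alpha-1,1\}$.

For the lower bound, let $\rho<N$ and $r=\lfloor\rho\rfloor$. Choose $\zeta$ so that $\lambda=(1+\zeta)\rho<r+1$, and put $Z=\lfloor S/K^5\rfloor=S^{1-o(1)}$. For each fixed $\eta$, P2 ensures that the game of Theorem 5(a) satisfies (9) and the hypotheses of Theorem 4 once $S$ is large. Hence $B(\rho,R)\ge S^{1/m-2\eta-o(1)}$. Letting $\eta\to0$ completes the proof. ∎

*Proof of Theorem 2.* Put $m=\lceil\log S/\log\log S\rceil$, so that $S^{1/m}\le\log S$. The upper bound follows from Theorem 3(b) if $N\le m$, and from Theorem 3(a) otherwise.

Conversely, suppose $B(\rho,\infty)\le\log^AS$. Put $\zeta=1$ and $r=\lceil4\rho\rceil$. If $4(r+2)>N$ or $2r>\log S$, the claimed bound on $\rho$ already holds. Otherwise, $L=(2r)^4\le\log^4S$. Let $d$ be the least integer with $L^{d/2}\ge\log^{A+3}S$. Then $L^d\le\log^{2A+10}S$ and $2dL=o(T_0)$.

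For these parameters, Theorem 5(b) requires $\Omega(\log^{A+1}S)$ bits, so one of the conditions in (9) must fail. All of them hold except possibly $ZK^5\le S$. It follows that

$$S<L^{(r+1)d}K^5\le(\log S)^{(2A+10)(r+1)+O(1)}.$$

Thus $\rho=\Omega(\log S/\log\log S)$. ∎

## Appendix E: Other Results

**Proposition 1 (Sign Patterns** [15], [18, Thm. 6.2.1]**).** *A list of $J$ real polynomials of degree at most $k$ in $p\ge2$ variables takes at most $(50kJ)^p$ sign patterns in $\{-,0,+\}^J$.*

**Proposition 2 (Multiparty Disjointness** [19], [20]**).** *Suppose $t\ge2$ players hold subsets of $[U]$. The subsets are promised either to be pairwise disjoint, or to share one common element and be otherwise disjoint. Any randomized protocol that distinguishes these cases with error at most $1/3$ posts $\Omega(U/t)$ bits in total.*

The last lemma supports Remark 3. Its proof is the polynomial argument of Deza and Frankl [21].

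**Lemma 3.** *Let $K\ge\max\{T_0,2\}$. Every finite data set has a subset of size $K^{O(T_0^2)}$ such that each $K$-atom dictionary with zero error on the subset has zero error on all the data.*

*Proof.* Take a minimal subset $\mathcal Y$ with this property, and put $J=\binom K{T_0}$. For each $y\in\mathcal Y$, some dictionary represents $\mathcal Y\setminus\{y\}$ but not $y$. Under a generic linear map to $\mathbb R^{T_0+1}$, each $y$ stays outside the $J$ subspaces of its dictionary.

Multiplying one linear form per subspace gives a form of degree $J$ that vanishes on the image of $\mathcal Y\setminus\{y\}$ but not at the image of $y$. These forms are linearly independent, so $|\mathcal Y|\le\binom{J+T_0}{T_0}\le(J+1)^{T_0}$. ∎
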